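\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\poly}{\operatorname{poly}}

\title{List Decoding of Symbol-Pair Codes within $\epsilon$ of the Singleton Bound\\ over Alphabets of Size $\poly(1/\epsilon)$}
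\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $\tau\in(0,1)$. We construct explicit symbol-pair codes of rate $1-\tau-\epsilon$ that are list decodable from a fraction $\tau$ of pair errors over an alphabet of size $O(\epsilon^{-8})$. For fixed $\epsilon$, construction and decoding take deterministic polynomial time. The list size is $2^{\poly(1/\epsilon)}$, independent of the length, and a randomized construction reduces it to $O(1/\epsilon)$. In the Hamming metric, the same rate and radius require an alphabet of size $2^{\Omega(1/\epsilon)}$. In the pair metric, size $(1/\epsilon)^{2-o(1)}$ is necessary.

More generally, for all fixed $q\ge2$ and $b\ge2$, we obtain explicit $q$-ary codes of rate $1-\tau-O(q^{-(b-1)/24})$ that are efficiently list decodable from a fraction $\tau$ of $b$-symbol errors. When $q^{b-1}$ is large, this is optimal up to the constant in the exponent. The main tool is an interpolation algorithm that pays for the unknown error locations in proportion to their description length.
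\end{abstract}

\section{Introduction}

A symbol-pair read channel returns every pair of adjacent symbols of a stored word, and some of the pairs may be wrong. Cassuto and Blaum~\cite{CB} introduced it as a model of storage devices that write at a finer resolution than they read. Yaakobi, Bruck and Siegel~\cite{YBS} extended the model to reads of $b$ consecutive symbols. Asymptotically, the Singleton bound is the same in the pair metric as in the Hamming metric~\cite{Chee}, while the Gilbert-Varshamov bound is better in the pair metric~\cite{CL}. Thus the benefit of overlapping reads is that a small alphabet can do the work of a large one.

For list decoding, this benefit is exponential. Fix an error fraction $\tau$ and ask for rate $1-\tau-\epsilon$ with polynomial list size. In the Hamming metric the volume bound forces $q\ge 2^{\Omega(1/\epsilon)}$. In the pair metric, random codes need only $q=\poly(1/\epsilon)$. This paper shows that a polynomial alphabet also suffices for explicit codes with an efficient decoder.

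\subsection*{Previous results}
Liu, Xing and Yuan~\cite{LXY} began the study of list decoding in the pair metric. They identified the Gilbert-Varshamov bound as the capacity, and proved that random codes come within $\epsilon$ of it with list size $O(1/\epsilon)$. On the algorithmic side, they decoded Reed-Solomon codes of rate $R$ from a fraction $\frac23(1-R)-o(1)$ of pair errors. The alphabet of these codes grows with the length.

A decoder for the Hamming metric also corrects pair errors, since it can discard the second symbol of each pair. Radius $1-R-\epsilon$ is therefore reached by folded Reed-Solomon codes~\cite{GR}, and by subcodes of algebraic geometry codes over alphabets of size $\exp(\tilde O(1/\epsilon^2))$~\cite{GX,GRZ}. Recently Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ} reached this radius for Reed-Solomon codes in large characteristic, by interpolating with \emph{hidden derivatives}; see also~\cite{Jer,HKS}. Xing, Yuan and Zhu~\cite{XYZ} reached it for explicit one-point algebraic geometry codes over constant-size fields, with list size $O(1/\epsilon)$. No improvement in the Hamming metric can take this approach below alphabet size $2^{\Omega(1/\epsilon)}$. We know of no earlier efficiently decodable symbol-pair codes that pass this barrier.

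\subsection*{Our results}
Our main result is Theorem~\ref{thm:pair}. If $q$ is the square of a prime, it gives explicit $\F_q$-linear codes of rate at least
\[
1-\tau-40\,q^{-1/8}
\]
that are list decodable from a fraction $\tau$ of pair errors, with list size $2^{\poly(q)}$. For fixed $q$, the construction and the decoder are deterministic and run in polynomial time. The received pairs need not be consistent with each other. With $\epsilon=40q^{-1/8}$, a random subcode has list size at most $4/\epsilon$ at a further cost of $2\epsilon$ in rate, and it remains efficiently encodable and decodable (Theorem~\ref{thm:random}).

Next, we give up linearity and treat every alphabet size $q\ge2$ and every read width $b\ge2$. We obtain rate $1-\tau-O(q^{-(b-1)/24})$ in Theorem~\ref{thm:b}. In particular, the gap to $1-\tau$ for \emph{binary} codes is exponentially small in $b$. For fixed $\tau$ and large $q^{b-1}$, a gap of $\Omega(q^{-(b-1)/2}/\log q)$ is unavoidable (Theorem~\ref{thm:upper}). We do not close the difference between the two exponents.

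Finally, we obtain explicit binary codes of length $n$ and rate $1-\tau-O(\rho\log(1/\rho))$ that are efficiently list decodable from $\rho n$ bursts of total length $\tau n$, for every fixed $\rho\le1/2$ (Corollary~\ref{cor:burst}). For fixed $\tau$ and small $\rho$, the last term is optimal up to a constant factor. List decoding of algebraic codes from a single burst is studied in~\cite{LLMWX}.

The idea is as follows. A run of $j$ correct pairs reveals $j+1$ symbols, and we want the extra symbol to pay for locating the two ends of the run. The decoders of~\cite{GR,GX} use only windows that are entirely correct, so they lose about a whole window for each run. A Hamming decoder uses every correct symbol, but in effect it pays for a constant number of bits of location information at every coordinate. Our decoder (Theorem~\ref{thm:soft}) accepts many hypotheses about each window, with description lengths satisfying Kraft's inequality. A true hypothesis earns one unit for each symbol it specifies, and pays $O(1/\log q)$ for each bit of its description.

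To achieve this, we attach the hidden derivatives of~\cite{BCPZZ} to each position of a sliding window. We bound the degree \emph{separately at each position}, but bound the total order of differentiation \emph{only across the whole window}. This choice and its analysis in Section~\ref{sec:interp} are the main new ingredient. The use of sliding windows comes from~\cite{GR,LXY}, the folding automorphism from~\cite{GX}, and the conversion of reliabilities into multiplicities from soft-decision decoding~\cite{KV}. Interpolation leaves us with a nonlinear differential-difference equation on a curve of large genus, which can have exponentially many solutions. We solve it on a linear subcode built from the ideas of variety evasive sets~\cite{DKL} and subspace designs~\cite{GK}.

\subsection*{Organization}
Section 2 contains the definitions and the facts we need about the Garcia-Stichtenoth tower. Section 3 gives the upper bound on the rate. Section 4 constructs the codes and the general decoding algorithm. Section 5 applies this algorithm to pair errors, $b$-symbol errors and bursts.

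\section{Preliminaries}

Let $\Sigma$ be an alphabet of size $q$, and let $d_{\sf H}$ denote Hamming distance.

\begin{defn}($b$-symbol Read Vector)
For $\bx=(x_0,\dots,x_{n-1})\in\Sigma^n$, put
\[
\pi_b(\bx)=\big((x_i,x_{i+1},\dots,x_{i+b-1})\big)_{0\le i<n}\in(\Sigma^b)^n,
\]
with indices modulo $n$. The case $b=2$ is the symbol-pair read vector.
\end{defn}

\begin{defn}(List Decodability)
A code $\mC\subseteq\Sigma^n$ is $(\tau n,L)_b$-list decodable if, for every $\by\in(\Sigma^b)^n$, at most $L$ codewords $\bc$ satisfy $d_{\sf H}(\pi_b(\bc),\by)\le\tau n$. A list decoder finds these codewords from $\by$. For $b=2$ we write $(\tau n,L)_{\sf P}$.
\end{defn}

The definition in~\cite{LXY} considers only received words of the form $\pi_2(\bx)$. Our constructions work for all received words, and our upper bound uses only those of the form $\pi_b(\bx)$. The rate of $\mC$ is $\frac1n\log_q|\mC|$. Throughout, \emph{polynomial time} means deterministic time $Cn^{c}$, where $c$ is absolute and $C$ may depend on $q$ and $b$.

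We use the standard notation for function fields~\cite{Sti}. Let $p\ge7$ be prime, $q=p^2$ and $h\ge1$. Let $F=\F_q(x_0,\dots,x_{2h})$ be defined by
\begin{equation}\label{eq:tower}
x_{i+1}^p+x_{i+1}=\frac{x_i^p}{x_i^{p-1}+1}=\frac1{x_i^{-p}+x_i^{-1}}\qquad(0\le i<2h).
\end{equation}
Put
\[
x=x_0,\qquad \nu=p^{2h},\qquad m=p-1,\qquad M=pm,\qquad n=M\nu .
\]

\begin{lemma}(Garcia-Stichtenoth Tower, see \cite{GS,Shum})
The extension $F/\F_q(x)$ is separable of degree $\nu$. The field $F$ has full constant field $\F_q$ and genus $g\le p\nu$. The function $x$ has a unique pole $P_\infty$, which is rational. Each place $x=\alpha$ with $\alpha\in\F_q$ and $\alpha^p+\alpha\ne0$ splits completely in $F$. A basis of $\mL(uP_\infty)$, written in terms of the $x_i$, can be computed in time polynomial in $u$ and $n$.
\end{lemma}

We call the $n$ rational places above these $\alpha$ the \emph{evaluation places}. Fix a generator $\gamma$ of $\F_p^*$. The map $\sigma:x_i\mapsto\gamma x_i$ preserves \eqref{eq:tower}, so it is an automorphism of order $m$, and it fixes $P_\infty$. For an evaluation place $P$, define the evaluation place $P+j$ by $f(P+j)=(\sigma^jf)(P)$. Since $x(P+j)=\gamma^jx(P)$, the evaluation places fall into \emph{cycles} $P,P+1,\dots,P+(m-1)$ of length $m$. We list them one cycle after another in this order. The codeword of $f\in\mL(kP_\infty)$ is its vector of values at these places. It determines $f$ if $k<n$.

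Let $\theta=x\frac{d}{dx}$. For $0\le i<p$ put
\[
\theta_i=\frac{\theta(\theta-1)\cdots(\theta-i+1)}{i!}=\frac{x^i}{i!}\Big(\frac d{dx}\Big)^i .
\]
Let $K$ be the subfield $\{f\in F:\sigma f=f,\ \theta f=0\}$. Both $\sigma$ and $\theta$ are $K$-linear. Call a place \emph{ordinary} if it is unramified over $\F_q(x)$ and is neither a zero nor a pole of $x$. Evaluation places are ordinary.

\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item[(i)] The operators $\sigma$ and $\theta$ commute. Every $f\in F$ is uniquely $f=\sum_{a=0}^{M-1}f_ax^a$ with $f_a\in K$, and the map $f\mapsto f_ax^a$ is a polynomial in $\sigma,\theta$ over $\F_p$. The operators $\sigma^j\theta^i$ with $0\le j<m$ and $0\le i<p$ are linearly independent over $F$, acting on the left.
\item[(ii)] There is an effective divisor $B$ of degree at most $5n/p$, with no ordinary place in its support, such that $\theta^i\mL(kP_\infty)\subseteq\mL(kP_\infty+iB)$ for all $i,k\ge0$.
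\item[(iii)] Let $P$ be an evaluation place, let $z=(x(P)-x)/x$, and let $0\le d<p$. Then $z$ is a local parameter at $P$. For each $f$ regular at $P$ there is $r$ regular at $P$ with
\[
f=f(P)-\sum_{i=1}^{d}z^i\,\theta_if-z^{d+1}r .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The derivations $\sigma\theta\sigma^{-1}$, $\theta^p$ and $\theta$ agree on the separating element $x$, so they are equal. Thus $\sigma$ and $\theta$ commute, and they are annihilated by $X^m-1$ and $X^p-X$, which have distinct roots in $\F_p$. Hence $F$ is the direct sum of their joint eigenspaces, and the projections are polynomials in $\sigma,\theta$. As $a$ runs through $0,\dots,M-1$, the pair $(\gamma^a,a)$ runs through $\F_p^*\times\F_p$. The corresponding eigenspace is $x^aK$. If $\sum c_{ji}\sigma^j\theta^i=0$, applying it to each $x^a$ shows that $\sum c_{ji}X^jY^i$ vanishes on $\F_p^*\times\F_p$. So all $c_{ji}$ are zero.

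(ii) The poles of $dx/x$ are simple and lie among the zeros and poles of $x$. Its zero divisor $Z$ therefore has degree at most $2g-2+\nu+1$. Put $B=2Z+P_\infty$. Then $\deg B\le(4p+2)\nu\le5n/p$. No ordinary place occurs in $B$, because $dx/x$ has valuation zero at such places. Now $\theta f=df/(dx/x)$. Outside the support of $B$, the operator $\theta$ preserves regularity. At a place $P$ in the support,
\[
v_P(\theta f)\ge v_P(f)-1-v_P(Z)\ge v_P(f)-v_P(B).
\]
The claim follows by induction on $i$.

(iii) Expand $f$ as a power series in $x-x(P)$, and let $f^{(i)}$ be its Hasse derivatives. Taylor's formula gives $f(P)=\sum_{i\ge0}(x(P)-x)^if^{(i)}=\sum_{i\ge0}z^ix^if^{(i)}$. Moreover $x^if^{(i)}=\theta_if$ for $i<p$.
\end{proof}

Part (iii) is the reverse Taylor expansion used in~\cite{BCPZZ}.

\section{An upper bound on the rate of list decodable $b$-symbol codes}

In this section $q\ge2$ is any integer and $\Sigma=\mathbb Z/q\mathbb Z$. We use the volume argument of~\cite{LXY}, with an estimate of the ball that shows how the gap to $1-\tau$ depends on $q$ and $b$.

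\begin{lemma}\label{lem:ball}
Let $b\ge2$, $\Lambda=q^{b-1}$ and $\tau\in(0,1)$. Suppose $0<\rho<1-\tau$ and $(b-1)\rho\le\tau/2$. There is a set $\Omega\subseteq\Sigma^n$ with
\[
\frac{\ln|\Omega|}{n}\ge\tau\ln q+\rho\ln\frac{\tau(1-\tau)}{8\Lambda\rho^2}-\frac2\Lambda-o(1)
\]
such that every $\bx\in\Omega$ satisfies $d_{\sf H}(\pi_b(\bx),\pi_b(\mathbf 0))\le\tau n$ and is supported on at most $\rho n$ intervals of total length at most $\tau n$.
\end{lemma}
\begin{proof}
Put $w=\lfloor\rho n\rfloor$ and $\ell=\lfloor\tau n\rfloor-(b-1)w\ge\tau n/2-1$. Let $\Omega$ consist of the words $u_10^{z_1}\cdots u_w0^{z_w}$ of length $n$ with the following properties. Each $z_i$ is at least $b-1$. The strings $u_i$ have total length $\ell$. Each $u_i$ begins and ends with a nonzero symbol and has no $b-1$ consecutive zeros. A word has at most one such decomposition, and at most $\ell+(b-1)w\le\tau n$ of its reads are nonzero.

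There are at least $\binom{\ell-1}{w-1}\binom{n-\lfloor\tau n\rfloor}{w-1}$ choices for the lengths. Given the lengths, fill the $u_i$ at random. Each requirement is an increasing event in the independent indicators of nonzero symbols. By Harris's inequality~\cite{Harris}, the number of valid fillings is at least
\[
q^\ell(1-1/\Lambda)^\ell(1-1/q)^{2w}\ge q^{\lfloor\tau n\rfloor}(4\Lambda)^{-w}\exp(-2n/\Lambda).
\]
Now apply $\binom uv\ge(u/v)^v$ to both binomial coefficients.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\tau\in(0,1)$ and $q,b\ge2$, with $q^{b-1}$ sufficiently large in terms of $\tau$. A $q$-ary code that is $(\tau n,2^{o(n)})_b$-list decodable has rate at most
\[
1-\tau-\frac{\sqrt{\tau(1-\tau)}}{10\,q^{(b-1)/2}\ln q}+o(1).
\]
\end{theorem}
\begin{proof}
Take $\rho=\sqrt{\tau(1-\tau)/(8\mathrm e\Lambda)}$. Since $b-1\le\log_2\Lambda$, Lemma~\ref{lem:ball} applies when $\Lambda$ is large, and then also $2/\Lambda\le\rho/2$. It gives $\frac1n\ln|\Omega|\ge\tau\ln q+\rho/2-o(1)$. If the list size is $L$, each word of $\Sigma^n$ lies in at most $L$ of the sets $\bc+\Omega$ with $\bc\in\mC$. Hence $|\mC||\Omega|\le Lq^n$. The result follows because $2\sqrt{8\mathrm e}<10$.
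\end{proof}

For $b=2$ and fixed $\tau$, rate $1-\tau-\epsilon$ thus requires $q\ge(1/\epsilon)^{2-o(1)}$. (Bounded $q$ is also excluded, by applying the theorem to a fixed Cartesian power of the alphabet as follows. Group $r$ consecutive symbols into one, padding the length if necessary. Every differing pair of original symbols that starts in a given group lies in the pair formed by that group and the next. Relative pair distance therefore does not decrease, up to $o(1)$, and the proof above applies with $q^r$ in place of $q$.)

\section{List decoding from weighted hypotheses}

Let $p\ge2^{16}$ be prime and $q=p^2$. Let $\lambda=2^\kappa$ be the power of two with $\lambda^4\le p<16\lambda^4$, so $\kappa\ge4$. Put
\[
s=\lambda,\qquad d=\lambda^3,\qquad E=2\kappa d,\qquad t=sp+dm .
\]
Here $s$ is the window length and $d$ is the number of derivatives. Note that $sd\le p$, $sE\le q$ and $t\le2M/\lambda$.

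\begin{defn}(Hypotheses and Score)
A hypothesis at an evaluation place $P$ consists of a set $T\subseteq\{0,\dots,s-1\}$, values $(\eta_j)_{j\in T}$ in $\F_q$, and an integer cost $c\ge0$. It is true for $f$ if $f(P+j)=\eta_j$ for all $j\in T$. Its value is $|T|-c/(2\kappa)$.

An admissible system gives each evaluation place a family of at most $(q+1)^s$ hypotheses whose costs satisfy $\sum2^{-c}\le1$. Let $\score_P(f)$ be the maximum of $0$ and the values of the hypotheses at $P$ that are true for $f$. Put $\score(f)=\sum_P\score_P(f)$.
\end{defn}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:soft}
Let $h$ be sufficiently large in terms of $p$, and let $0\le k<n$. One can construct in polynomial time an $\F_q$-subspace $V\subseteq\mL(kP_\infty)$ with $\dim V\ge k-9n/\lambda$ and the following property. For every admissible system, at most $2^{\poly(q)}$ functions $f\in V$ satisfy
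\begin{equation}\label{eq:score}
\score(f)\ge sk+7n,
\end{equation}
and they can be found in polynomial time.
\end{theorem}

We first find one equation satisfied by all these functions. We then derive algebraic relations among their coordinates $f_a$. Finally we choose $V$ so that the relations have few solutions.

\subsection{The interpolation step}\label{sec:interp}

Take variables $Y_{j,i}$ for $0\le j<s$ and $0\le i\le d$. Give $Y_{j,i}$ weight $i$, and write $\wt(\fm)$ for the total weight of a monomial $\fm$. Let $\deg_j(\fm)$ be its degree in $Y_{j,0},\dots,Y_{j,d}$, and let $\deg_T=\sum_{j\in T}\deg_j$. Define
\[
\mB=\{\fm:\ \deg_j(\fm)\le E\text{ for all }j\}.
\]
For a polynomial $Q$ over $F$ in these variables, $Q[f]\in F$ denotes its value at $Y_{j,i}=\theta_i\sigma^jf$.

Put $\xi=2^{-1/d}$, so that $\xi^d=1/2$ and $\xi^E=\lambda^{-2}$. Let $\Xi=\sum_{\fm\in\mB}\xi^{\wt(\fm)}$. We consider the probability distribution $\xi^{\wt(\fm)}/\Xi$ on $\mB$. The first lemma says that, under this distribution, the degrees are very close to $E$.

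\begin{lemma}\label{lem:degree}
For every $T\subseteq\{0,\dots,s-1\}$,
\[
\sum_{\fm\in\mB}\xi^{\wt(\fm)+\deg_T(\fm)}\le64\,\xi^{E|T|}\,\Xi .
\]
\end{lemma}
\begin{proof}
Monomials of degree $e$ in $Y_{j,0},\dots,Y_{j,d}$ correspond to partitions with at most $e$ parts, each at most $d$. The sum of $\xi^{\wt}$ over them is the Gaussian binomial coefficient $\Gamma_e=\prod_{i=1}^d\frac{1-\xi^{e+i}}{1-\xi^i}$. For $1\le e\le E$,
\[
\frac{\Gamma_{e-1}}{\Gamma_e}=\frac{1-\xi^e}{1-\xi^e/2}\le1-\frac{\xi^e}2\le\zeta:=1-\frac1{2\lambda^2}.
\]
The random variables $u_j=E-\deg_j(\fm)$ are independent, and $\Pr[u_j=u]$ is proportional to $\Gamma_{E-u}$. Therefore $\Pr[u_j\ge u]\le\zeta^u$. We also have $1-\xi\le\lambda^{-3}$, and hence $\xi-\zeta\ge1/(4\lambda^2)$. It follows that
\[
\mathbb E\,\xi^{-u_j}=1+\sum_{u\ge1}(1-\xi)\xi^{-u}\Pr[u_j\ge u]\le1+\frac{(1-\xi)\zeta}{\xi-\zeta}\le1+\frac4\lambda .
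\]
The sum in the statement equals $\Xi\,\xi^{E|T|}\prod_{j\in T}\mathbb E\,\xi^{-u_j}$. Since $|T|\le\lambda$, the product is at most $\exp(4)<64$.
\end{proof}

\begin{lemma}\label{lem:weight}
There is a positive integer $W\le3sd^2$ such that $\mM=\{\fm\in\mB:\wt(\fm)\le W\}$ satisfies
\[
\xi^{-W}\,\Xi\le12sd\,|\mM| .
\]
\end{lemma}
\begin{proof}
Let $i\ge1$ and condition on all exponents except that of $Y_{j,i}$. This exponent is then geometric with ratio $\xi^i$, truncated from above. Its mean is at most $1/(2^{i/d}-1)\le d/(i\ln2)$. Hence $\mathbb E\wt(\fm)\le sd^2/\ln2$, and Markov's inequality gives $\Pr[\wt(\fm)<3sd^2]\ge1/2$.

So for some $W\in\{d,2d,\dots,3sd^2\}$, the event $W-d\le\wt(\fm)<W$ has probability at least $1/(6sd)$. Each monomial in this event lies in $\mM$ and has probability at most $2\xi^W/\Xi$.
\end{proof}

Fix such a $W$. It depends only on $p$.

\begin{lemma}(Interpolation)\label{lem:interp}
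Given an admissible system, one can find in polynomial time a nonzero polynomial $Q=\sum_{\fm\in\mM}Q_\fm\fm$, with $Q_\fm\in\mL(2nP_\infty)$, such that $Q[f]=0$ for every $f\in\mL(kP_\infty)$ satisfying \eqref{eq:score}.
\end{lemma}
\begin{proof}
Consider a hypothesis $(T,\eta,c)$ at $P$, and put
\[
\mu=E|T|-d(c+7\kappa+10).
\]
Expand the coefficients of $Q$ in $\F_q[[z]]$, with $z$ as in Lemma~\ref{lem:ops}(iii). Take new variables $X_{j,i}$, with the same index ranges, weights and degrees as the $Y_{j,i}$. For $j\notin T$ substitute $Y_{j,i}=X_{j,i}$. For $j\in T$ substitute
\begin{equation}\label{eq:subst}
Y_{j,0}=\eta_j-\sum_{i=0}^{d}z^{i+1}X_{j,i},\qquad Y_{j,i}=X_{j,i-1}\quad(1\le i\le d).
\end{equation}
If $\mu>0$, we require the result to be divisible by $z^\mu$. These are homogeneous $\F_q$-linear conditions on $Q$.

Suppose the hypothesis is true for $f$. Apply Lemma~\ref{lem:ops}(iii) to $\sigma^jf$ for each $j\in T$. It shows that $Q[f]$ is obtained by giving the $X_{j,i}$ values that are regular at $P$. Hence
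\begin{equation}\label{eq:order}
v_P(Q[f])\ge\max(\mu,0).
\end{equation}

We now count the conditions. Translating the variables $Y_{j,0}$ by constants preserves the span of $\mM$, so for this count we may take all $\eta_j=0$. The substitution then preserves every $\deg_j$. Give $z$ weight $-1$. Each right side in \eqref{eq:subst} is then homogeneous, of weight one less than the variable it replaces. Multiplication by a power series in $z$ cannot increase the weight. So a term $z^a\fm$ in the new variables can occur only if
\[
\fm\in\mB\qquad\text{and}\qquad \wt(\fm)-a\le W-\deg_T(\fm).
\]
For a given $\fm$, at most $\max\{0,\ \mu+W-\wt(\fm)-\deg_T(\fm)\}$ exponents $a<\mu$ qualify. For every real $u$ we have $\max\{0,u\}\le d\,2^{u/d}=d\xi^{-u}$. By Lemmas~\ref{lem:degree} and~\ref{lem:weight}, the number of conditions is at most
\[
d\,\xi^{-\mu-W}\sum_{\fm\in\mB}\xi^{\wt(\fm)+\deg_T(\fm)}
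\le768\,sd^2\,\xi^{E|T|-\mu}|\mM|
=768\,\lambda^7\,2^{-c-7\kappa-10}|\mM|\le2^{-c}|\mM| .
\]
By admissibility, all hypotheses together impose at most $n|\mM|$ conditions. There are at least $(2n+1-g)|\mM|>n|\mM|$ unknowns. So a nonzero $Q$ exists, and Gaussian elimination finds it. The expansions needed to set up the system are obtained from \eqref{eq:tower} by Newton iteration.

Let $f$ satisfy \eqref{eq:score}. By Lemma~\ref{lem:ops}(ii), $Q[f]$ lies in $\mL((2n+sEk)P_\infty+WB)$. Since $sd\le p$, the degree of this divisor is at most
\[
2n+sEk+3sd^2\cdot\frac{5n}p\le sEk+16dn .
\]
On the other hand, \eqref{eq:order} and $E=2\kappa d$ give
\[
\sum_Pv_P(Q[f])\ge E\score(f)-(7\kappa+10)dn\ge sEk+(7\kappa-10)dn,
\]
where the sum is over the evaluation places. As $\kappa\ge4$, this exceeds the degree. Thus $Q[f]=0$.
\end{proof}

\subsection{Relations among the coordinates of a solution}

The equation $Q[f]=0$ is a system of $M$ equations over $K$ in the coordinates $f_0,\dots,f_{M-1}$ of Lemma~\ref{lem:ops}(i). We show that any $t+1$ of the coordinates satisfy a relation of bounded degree. We begin with linear equations.

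\begin{lemma}\label{lem:rank}
Let $\mD=\sum_{j<s,\,i\le d}c_{ji}\theta_i\sigma^j$, where the $c_{ji}\in F$ are not all zero. As a $K$-linear map on $F$, the operator $\mD$ has rank at least $M-t$.
\end{lemma}
\begin{proof}
Write $\mD$ in terms of the operators $\sigma^j\theta^i$, ordered lexicographically by $(j,i)$. Let $c\,\sigma^{j_0}\theta^{i_0}$ be its leading term. For $0\le j\le m-s$ and $0\le i<p-d$, the operator $\sigma^j\theta^i\mD$ has leading term $\sigma^j(c)\,\sigma^{j+j_0}\theta^{i+i_0}$. All its terms have $\sigma$-exponent below $m$ and $\theta$-exponent below $p$. By Lemma~\ref{lem:ops}(i), these $(m-s+1)(p-d)\ge M-t$ operators are linearly independent over $F$. They all vanish on $\ker\mD$. The $K$-linear maps $F\to F$ that vanish on $\ker\mD$ form an $F$-space of dimension $M-\dim_K\ker\mD$, which is the rank of $\mD$.
\end{proof}

Put $\Theta=q^{4M}$. By an \emph{operation in $F$} we mean an arithmetic operation, a zero test, an application of $\sigma$ or $\theta$, or the extraction of the $p$-th root of a $p$-th power.

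\begin{lemma}\label{lem:relations}
Let $Q\ne0$ be a polynomial over $F$ in the $Y_{j,i}$, of total degree at most $q$. Let $J\subseteq\{0,\dots,M-1\}$ have size $t+1$. With $O_q(1)$ operations in $F$ one can find a nonzero $G_J\in K[U_a:a\in J]$, of degree less than $\Theta$ in each variable, such that
\[
Q[f]=0\quad\Longrightarrow\quad G_J\big((f_a)_{a\in J}\big)=0 .
\]
\end{lemma}
\begin{proof}
We first reduce to nonsingular solutions, as in~\cite{Kop}, with an extra step for $p$-th powers. Put $Q_0=Q$. While $Q_l$ is not constant, define $Q_{l+1}$ as follows.
\begin{enumerate}
\item[(a)] If some $\partial Q_l/\partial Y_{j,i}$ is a nonzero polynomial, let $Q_{l+1}$ be one of these derivatives.
\item[(b)] Otherwise every monomial of $Q_l$ is a $p$-th power. The eigenspace decomposition of $\theta$ is $F=\bigoplus_{a<p}x^aF^p$, so we can write $Q_l=\sum_{a<p}x^aH_a^p$ with polynomials $H_a$ over $F$. Let $Q_{l+1}$ be a nonzero $H_a$.
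\end{enumerate}
After at most $q$ steps we reach a nonzero constant. In case (b), $Q_l[f]=0$ implies $Q_{l+1}[f]=0$, because the sum is direct. Hence every solution of $Q[f]=0$ has an index $l$ in case (a) with $Q_l[f]=0$ and $Q_{l+1}[f]\ne0$.

For each nonconstant $Q_l$, define $\Phi_0,\dots,\Phi_{M-1}\in K[U_0,\dots,U_{M-1}]$ by substituting $Y_{j,i}=\sum_aU_a\,\theta_i\sigma^j(x^a)$ in $Q_l$ and writing the result as $\sum_a\Phi_ax^a$. Each $\Phi_a$ has degree at most $q$. Let $f$ be a solution with index $l$, and let $u=(f_0,\dots,f_{M-1})$. Then all $\Phi_a(u)$ vanish. By the chain rule, the Jacobian matrix of $\Phi$ at $u$ is the matrix of the operator
\[
\sum_{j,i}\frac{\partial Q_l}{\partial Y_{j,i}}[f]\;\theta_i\sigma^j
\]
in the basis $1,x,\dots,x^{M-1}$. One of its coefficients is $Q_{l+1}[f]\ne0$. By Lemma~\ref{lem:rank}, there is a set $I$ of $M-t$ indices such that the gradients of $(\Phi_a)_{a\in I}$ at $u$ are linearly independent.

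Now fix $l$ and any set $I$ of $M-t$ indices. The $M+1$ polynomials $\Phi_I=(\Phi_a)_{a\in I}$ and $U_J=(U_a)_{a\in J}$ in $M$ variables satisfy a nonzero relation $A(\Phi_I,U_J)=0$ over $K$, of degree at most $\Delta=q^{2M}$ in each argument. Indeed, $A$ has $(\Delta+1)^{M+1}$ coefficients. The polynomial $A(\Phi_I,U_J)$ has degree at most $q^2\Delta$, since $M+1\le q$. So the number of linear conditions is at most $(q^2\Delta+1)^M\le\Delta(\Delta+1)^M$.

Write $A(Z,U_J)=\sum_eA_e(U_J)Z^e$, and choose a multi-index $e$ of least total degree $|e|$ with $A_e\ne0$. Suppose that $\Phi_I(u)=0$ and that the linear parts $\varphi_a(X)$ of $\Phi_a(u+X)$, $a\in I$, are linearly independent. Substitute $U=u+X$ in the relation and take the homogeneous part of degree $|e|$ in $X$. This gives
\[
\sum_{|e'|=|e|}A_{e'}(u_J)\prod_{a\in I}\varphi_a(X)^{e'_a}=0 .
\]
Linearly independent linear forms are algebraically independent, so $A_e(u_J)=0$.

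Let $G_J$ be the product of the chosen polynomials $A_e$ over all $l$ and $I$. It vanishes on every solution. Its degree in each variable is at most $q\,2^M\Delta<\Theta$. All the polynomials and linear systems above have size $O_q(1)$.
\end{proof}

\subsection{The subcode}

We shall reduce the relations $G_J$ modulo places of large degree. The next lemma finds suitable places deterministically. We write $\F_S$ for the residue field of a place $S$.

\begin{lemma}\label{lem:places}
For large $h$, one can construct in polynomial time a set $\mS$ of ordinary places, each of degree at least $h^2$, with $\nu\le\sum_{S\in\mS}\deg S\le2\nu$, such that the maps
\[
\ev_S:\mL(kP_\infty)\to\F_S^M,\qquad f\mapsto\big(f_0(S),\dots,f_{M-1}(S)\big)\qquad(S\in\mS)
\]
are well defined and jointly injective for every $k<n$.
\end{lemma}
\begin{proof}
Choose a prime $D$ with $h^2\le D\le2h^2$. For large $h$ we have $D>p$. Given $\alpha\in\F_{q^D}\setminus\F_q$, put $\alpha_h=\alpha$ and solve \eqref{eq:tower} in both directions to obtain $(\alpha_0,\dots,\alpha_{2h})$. Consecutive coordinates satisfy
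\[
\alpha_{i+1}^p+\alpha_{i+1}=c_i,\qquad \alpha_i^{-p}+\alpha_i^{-1}=c_i^{-1}
\]
for some $c_i\neq0$. The roots of $X^p+X$ form a subgroup of $\F_q$ of order $p$. So a coordinate outside $\F_q$ determines a finite nonzero $c_i$, and both $\F_q(\alpha_i)$ and $\F_q(\alpha_{i+1})$ have degree $1$ or $p$ over $\F_q(c_i)$. By induction from the middle, $\alpha_i$ has degree $Dp^j$ over $\F_q$ for some $0\le j\le|i-h|$. In particular it is not in $\F_q$, and the process can always continue.

At this point the Jacobian of \eqref{eq:tower} with respect to $x_1,\dots,x_{2h}$ is unitriangular. The point therefore defines an ordinary place of degree between $D$ and $Dp^h$. It is computed by $\F_p$-linear algebra in the extension of $\F_q$ of degree $Dp^h$, which can be constructed in polynomial time~\cite{Shoup}.

Pick elements $\alpha$ greedily from distinct orbits of the group generated by $\alpha\mapsto\alpha^q$ and $\alpha\mapsto\gamma\alpha$. Stop when the total degree of the resulting places reaches $\nu$. Each orbit has at most $mD$ elements, so this examines at most $q+mD\nu<q^D$ elements. The total degree is at most $\nu+Dp^h\le2\nu$. If $\gamma^j\alpha$ is conjugate to $\alpha$ over $\F_q$, taking norms gives $\gamma^{jD}=1$, and hence $m\mid j$. So the places $\sigma^j(S)$, for $S\in\mS$ and $0\le j<m$, are pairwise distinct.

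By Lemma~\ref{lem:ops}(i) and (ii), each $f_a$ is regular at $S$. If $\ev_S(f)=0$, then $\theta^i\sigma^jf=\sum_aa^i\gamma^{aj}f_ax^a$ vanishes at $S$ for all $i,j$. At an ordinary place, $\theta$ lowers by exactly one any valuation that is not divisible by $p$. Hence $v_S(\sigma^jf)\ge p$ for all $j$. If this holds for all $S\in\mS$, then $f$ has at least $pm\nu=n>k$ zeros, counted with multiplicity and degree. So $f=0$.
\end{proof}

We also need a Reed-Solomon code across these places. Let $q'=q^w$ be the least power of $q$ that is at least $5n$, and find a generator $\omega$ of $\F_{q'}^*$ by exhaustive search. Write $\ev_S(f)$ as $M\deg S$ elements of $\F_q$, pad with zeros, and read the result $\F_q$-linearly as a \emph{block} of $\ell_S=\lceil M\deg S/w\rceil$ elements of $\F_{q'}$. Put $\ell=\sum_S\ell_S$. Since $w=O(h)$ and $\deg S\ge h^2$, we have $\min_S\ell_S\to\infty$ as $h\to\infty$. For large $h$ we also have $w\ell\le2M\sum_S\deg S\le4n$. Let
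\[
\mathrm{RS}=\big\{(A(1),A(\omega),\dots,A(\omega^{\ell-1})):\ A\in\F_{q'}[X],\ \deg A\le(1-1/\lambda)\ell\big\},
\]
with its coordinates divided into consecutive blocks of lengths $\ell_S$.

\begin{defn}(The Subcode)
Fix distinct $\beta_0,\dots,\beta_{M-1}\in\F_q^*$. Let $V$ be the set of $f\in\mL(kP_\infty)$ such that the concatenation of the blocks $\ev_S(f)$ lies in $\mathrm{RS}$ and, for every $S\in\mS$, the vector $\ev_S(f)$ solves
\begin{equation}\label{eq:evasive}
\sum_{a=0}^{M-1}\beta_a^i\,U_a^{\Theta^a}=0\qquad(0\le i<t).
\end{equation}
\end{defn}

Since $\Theta$ is a power of $q$, all these conditions are $\F_q$-linear. A basis of $V$ can thus be computed in polynomial time. Using $g\le n/m\le n/\lambda$ and $t\le2M/\lambda$, we get
\begin{equation}\label{eq:dim}
\dim V\ge k+1-g-2t\nu-\frac{w\ell}{\lambda}\ge k-\frac{9n}\lambda .
\end{equation}

The system \eqref{eq:evasive} is a linearized version of the variety evasive set of Dvir, Koll\'ar and Lovett~\cite{DKL}. The next proof follows theirs, with powers of $\Theta$ in place of coprime exponents.

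\begin{lemma}\label{lem:evasive}
For each $J\subseteq\{0,\dots,M-1\}$ of size $t+1$, let $\bar G_J\in\F_S[U_a:a\in J]$ be nonzero and of degree less than $\Theta$ in each variable. Then \eqref{eq:evasive} and the equations $\bar G_J=0$ have at most $L_1:=\Theta^{M^2}$ common solutions. Those in $\F_S^M$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Suppose there are infinitely many solutions over $\overline{\F}_q$. An affine variety of positive dimension has a point whose coordinates are Laurent series, at least one of which has a pole~\cite[Lemma 3.1]{DKL}. Let $(u_a)$ be such a solution, let $v$ be the valuation, and put $-r=\min_a\Theta^av(u_a)<0$.

The coefficients of order $-r$ of the series $u_a^{\Theta^a}$ form a nonzero vector in the kernel of the matrix $(\beta_a^i)$. Any $t$ columns of this matrix are independent. So there is a set $J$ of $t+1$ indices with $v(u_a)=-r\Theta^{-a}$ for all $a\in J$. The monomial $\prod_{a\in J}u_a^{e_a}$ has valuation $-r\sum_ae_a\Theta^{-a}$. These valuations are distinct for distinct exponent vectors with $0\le e_a<\Theta$. Hence $\bar G_J(u_J)\ne0$, a contradiction.

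The solution set is therefore finite. All equations have degree at most $\Theta^M$, so B\'ezout's inequality~\cite{Heintz} gives the bound $L_1$. The system has size $O_q(1)$. A Gr\"obner basis computation, with $O_q(1)$ operations in $\F_S$ by the degree bounds of~\cite{Dube}, yields a nonzero univariate equation for each coordinate. We find the roots by Berlekamp's algorithm~\cite{Ber}, which takes deterministic polynomial time in fixed characteristic, and test all combinations.
\end{proof}

It remains to combine the lists from different places. We use the Wronskian argument of Guruswami and Kopparty~\cite{GK}, followed by pruning in the manner of~\cite{KRSW}.

\begin{lemma}\label{lem:recover}
Let $h$ be large. Given a list of at most $L_1$ values for each block, at most $2^{\poly(q)}$ words of $\mathrm{RS}$ have every block in its list. They can be found in polynomial time.
\end{lemma}
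\begin{proof}
We claim that every subspace of $\mathrm{RS}$ of dimension $u$, with $1\le u\le2\lambda L_1+1$, has a projection of dimension at least $u/(2\lambda)$ on some block. Let the polynomials $A_1,\dots,A_u$ give a basis. They are linearly independent and have degree less than $q'-1$. By the folded Wronskian criterion~\cite{GK}, the polynomial $\det(A_i(\omega^{j-1}X))_{1\le i,j\le u}$ is nonzero. Its degree is at most $u(1-1/\lambda)\ell$. If the claim fails, it vanishes to order at least $u(1-\frac1{2\lambda})$ at every $\omega^i$ for which the positions $i,\dots,i+u-1$ lie in one block. There are $(1-o(1))\ell$ such points as $h\to\infty$. This contradicts the degree bound and proves the claim.

Compute the subspace of words of $\mathrm{RS}$ in which every block lies in the $\F_{q'}$-span of its list. By the claim, it has dimension at most $2\lambda L_1$. Starting from it, branch as follows. Given an affine subspace of positive dimension, choose a block on which its projection has the largest dimension, and fix that block to each value in its list. By the claim, each nonempty branch has its dimension reduced by a factor of at most $1-\frac1{2\lambda}$. After $O(\lambda\log(\lambda L_1))$ rounds only single words remain, and we test them. Their number is at most $L_1^{O(\lambda\log(\lambda L_1))}=2^{\poly(q)}$.
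\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
The dimension bound is \eqref{eq:dim}. The algorithm has four steps.
\begin{enumerate}
\item Compute $Q$ by Lemma~\ref{lem:interp}. Its total degree is at most $sE\le q$.
\item Compute all $G_J$ by Lemma~\ref{lem:relations}. For each $S\in\mS$, divide $G_J$ by a coefficient of least valuation at $S$ and reduce modulo $S$. This gives a nonzero polynomial $\bar G_J$ over $\F_S$.
\item For each $S$, compute the list of solutions in Lemma~\ref{lem:evasive}.
\item Apply Lemma~\ref{lem:recover} to these lists. For each word found, solve for its preimage $f\in V$, if there is one, and output $f$ if it satisfies \eqref{eq:score}.
\end{enumerate}
If $f\in V$ satisfies \eqref{eq:score}, then $Q[f]=0$. So $\ev_S(f)$ is a zero of every $\bar G_J$ and lies in the list for $S$. Thus $f$ is output. The preimages in Step 4 are unique by Lemma~\ref{lem:places}, which gives the bound on the list size.

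Only the cost of Step 2 remains to be checked. It makes $O_q(1)$ operations in $F$, starting from constants, $x$ and the coefficients of $Q$. Measure a function by the degree of its pole divisor. This degree is subadditive under arithmetic operations, and is not increased by $\sigma$ or by $p$-th roots. Under $\theta$, degree $H$ becomes at most $2H+\deg B$. So every function that occurs has degree $O_q(n)$. If it is nonzero, its valuations are $O_q(n)$ in absolute value. We may therefore carry out the computation, including the zero tests, on Laurent expansions at the places $\sigma^j(S)$. Each operation loses $O_q(n)$ terms of precision or divides the precision by $p$. An initial precision of $O_q(n)$ terms suffices, and Newton iteration on \eqref{eq:tower} supplies it in polynomial time.
\end{proof}

\section{List decoding of symbol-pair codes near the Singleton bound}

\subsection{Pair errors}

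We let each hypothesis guess which pairs in its window were read correctly, and charge $\kappa$ bits for every change between correct and incorrect. The two ends of a run then cost $2\kappa$ bits. This is exactly the value of the extra symbol that the run reveals.

\begin{theorem}\label{thm:pair}
Let $p$ be prime, $q=p^2$, $\epsilon=40q^{-1/8}$ and $0<\tau<1-\epsilon$. For all sufficiently large $h$, there is an $\F_q$-linear code of length $n=(p-1)p^{2h+1}$ and rate at least $1-\tau-\epsilon$ that is $(\tau n,2^{\poly(q)})_{\sf P}$-list decodable. It can be constructed, encoded and list decoded in polynomial time.
\end{theorem}
\begin{proof}
Since $\epsilon<1$, we have $p>2^{16}$. Also $\lambda>q^{1/8}/2$, so $\epsilon>20/\lambda$. Put $k=\lceil(1-\tau-\epsilon+9/\lambda)n\rceil$. Then $k\le(1-\tau-10/\lambda)n$. The code consists of the codewords of the space $V$ in Theorem~\ref{thm:soft}. Its rate is at least $1-\tau-\epsilon$.

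Let $(y_P,y'_P)$ be the pair received at the coordinate $P$. For each $P$ and each string $(\chi_{-1},\chi_0,\dots,\chi_{s-1})\in\{0,1\}^{s+1}$, form the hypothesis
\[
T=\{0\le j<s:\ \chi_j=1\text{ or }\chi_{j-1}=1\},\qquad
\eta_j=\begin{cases}y_{P+j}&\text{if }\chi_j=1,\\ y'_{P+(j-1)}&\text{otherwise,}\end{cases}
\]
with cost $c=3+\kappa\,|\{0\le j<s:\chi_j\ne\chi_{j-1}\}|$. The system is admissible, because at each place
\[
\sum2^{-c}=2\cdot2^{-3}(1+1/\lambda)^\lambda<1 .
\]

Suppose the codeword of $f\in V$ is within $\tau n$ pair errors of the received word. Let $A$ be the set of coordinates at which its pair agrees with the received pair, omitting the last coordinate of every cycle. Then $|A|\ge(1-\tau)n-n/m$. For $P\in A$ we have $f(P)=y_P$ and $f(P+1)=y'_P$.

Let $r$ be the number of maximal runs of $A$ within the cycles. No cycle is contained in $A$. So $|A\cup(A+1)|=|A|+r$, and the indicator of $A$ changes value exactly $2r$ times around the cycles. At each $P$, choose the string with $\chi_j=1$ exactly when $P+j\in A$. Its hypothesis is true for $f$. For fixed $j$, the map $P\mapsto P+j$ is a permutation. Summing over the chosen hypotheses therefore gives
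\[
\sum|T|=s(|A|+r),\qquad\sum c=3n+2\kappa sr .
\]
The number of runs cancels from the score:
\[
\score(f)\ge s(|A|+r)-\frac{3n+2\kappa sr}{2\kappa}=s|A|-\frac{3n}{2\kappa}\ge s(1-\tau)n-2n\ge sk+8n .
\]
By Theorem~\ref{thm:soft}, there are at most $2^{\poly(q)}$ such $f$. We find a list containing all of them and discard the codewords that are too far from the received word.
\end{proof}

By Bertrand's postulate, any prescribed gap $\epsilon$ is achieved with $q=O(\epsilon^{-8})$.

\begin{rmk}
For Hamming errors, one can instead use all $2^s$ subsets of the window as hypotheses, each with cost $s$. The same code is then decoded from $k+7n/\lambda+n/(2\kappa)$ agreements. The last term is $\Theta(n/\log q)$, as the Hamming volume bound requires. It is this term that disappears in the pair metric.
\end{rmk}

A standard hashing argument brings the list size down to the order proved for random codes in~\cite{LXY}.

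\begin{theorem}\label{thm:random}
Let $q$, $\epsilon$ and $n$ be as in Theorem~\ref{thm:pair}, with $n$ sufficiently large, and let $0<\tau<1-3\epsilon$. There is a randomized polynomial time construction of a code of rate at least $1-\tau-3\epsilon$ that is $(\tau n,4/\epsilon)_{\sf P}$-list decodable with probability at least $1-q^{-n}$. The code need not be linear. It can be encoded and list decoded in polynomial time.
\end{theorem}
\begin{proof}
Let the code of Theorem~\ref{thm:pair} have dimension $k'$ and list size $L$. Put $u=\lceil\epsilon n\rceil$ and $v=\lceil4/\epsilon\rceil$. Choose a $v$-wise independent uniform function $H:\F_q^{k'-u}\to\F_q^u$, for instance by projecting the values of a random polynomial of degree less than $v$ over $\F_{q^n}$. Keep only the codewords whose messages have the form $(\bx,H(\bx))$. Any $v$ distinct codewords all survive with probability at most $q^{-uv}\le q^{-4n}$. There are $q^{2n}$ received words. So the probability that some list retains $v$ codewords is at most $q^{2n}L^vq^{-4n}\le q^{-n}$. To decode, run the original decoder and check the hash.
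\end{proof}

\subsection{Arbitrary alphabets and $b$-symbol errors}

\begin{theorem}\label{thm:b}
There is an absolute constant $C$ with the following property. Let $q\ge2$ and $b\ge2$ be integers, let $r=\lfloor(b+1)/3\rfloor$, and let $\tau\in(0,1)$. For infinitely many lengths $N$, there is a $q$-ary code of rate at least
\[
1-\tau-Cq^{-r/8}\ \ge\ 1-\tau-Cq^{-(b-1)/24}
\]
that is $(\tau N,2^{\poly(q^r)})_b$-list decodable. It can be constructed, encoded and list decoded in polynomial time.
\end{theorem}
\begin{proof}
We may assume that the first rate bound is positive, since otherwise a single codeword suffices. By taking $C$ large, we may thus assume that $X=q^{r/2}$ is large. Let $p$ be the largest prime not exceeding $X$. By~\cite{BHP}, $p\ge X-X^{0.525}$. Take the code of Theorem~\ref{thm:pair} over $\F_{p^2}$, and replace each symbol by its image under a fixed injection $\F_{p^2}\to\Sigma^r$. The new code has length $N=rn$ and rate at least
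\[
(1-\tau-40p^{-1/4})\frac{\ln p}{\ln X}\ge1-\tau-O(X^{-1/4}).
\]

Suppose at most $\tau N$ reads are wrong. For some $o\in\{0,\dots,r-1\}$, at most $\tau n$ of the $n$ reads starting at the positions $ir-o$ are wrong. Since $b\ge3r-1$, the read starting at $ir-o$ contains the positions $ir,\dots,ir+2r-1$. These hold the images of symbols $i$ and $i+1$ of the original codeword. Invert the injection, choosing arbitrarily when a block is not in its image. This gives a received word with at most $\tau n$ pair errors. We run the decoder of Theorem~\ref{thm:pair} for all $r$ values of $o$, and keep the codewords that are within the required distance.
\end{proof}

For $b=2$, this gives gap $O(q^{-1/8})$ for every alphabet size $q$. For $q=2$, it has the following consequence for an ordinary channel without overlapping reads.

\begin{cor}\label{cor:burst}
Fix $\tau\in(0,1)$ and $\rho\in(0,1/2]$. For infinitely many $N$, there is a binary code of length $N$ and rate at least $1-\tau-O(\rho\log(1/\rho))$ that is list decodable, with list size $2^{\poly(1/\rho)}$, from all errors supported on at most $\rho N$ intervals of total length at most $\tau N$. It can be constructed, encoded and list decoded in polynomial time. Conversely, if $\rho$ is sufficiently small in terms of $\tau$, every such family with list size $2^{o(N)}$ has asymptotic rate at most $1-\tau-\Omega(\rho\log(1/\rho))$.
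\end{cor}
\begin{proof}
Put $b=1+\lceil24\log_2(1/\rho)\rceil$. Such an error changes at most $\tau'N$ entries of the $b$-symbol read vector, where $\tau'=\tau+(b-1)\rho$. If $\tau'\ge1$, the rate claim is trivial. Otherwise apply Theorem~\ref{thm:b} with $q=2$ and error fraction $\tau'$, and decode $\pi_b$ of the received word. The rate is at least $1-\tau'-C\rho$.

For the converse, apply Lemma~\ref{lem:ball} with $q=2$ and with $\Lambda$ a power of two in $[1/\rho,2/\rho]$. It gives at least $2^{\tau N}\exp\big(N\rho(\ln(1/\rho)-O_\tau(1))-o(N)\big)$ allowed error vectors. Conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\begin{rmk}
For pair errors, our gap is $O(q^{-1/8})$, while Theorem~\ref{thm:upper} only forces $\Omega(q^{-1/2}/\log q)$. We do not know whether efficiently decodable codes can attain the exponent $1/2$. We also do not know how to obtain the list size of Theorem~\ref{thm:random} deterministically over an alphabet of size $\poly(1/\epsilon)$.
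\end{rmk}

\end{document}
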